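# Each Look Costs More: Long-Horizon Regret of Reference-Based POMDP Planning via State Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reference-based Partially Observable Markov Decision Processes (POMDPs) replace the maximization in the Bellman backup by an expectation under a reference policy. Scalable planners build that reference by sampling a state from the belief and planning as if the sample were true. This paper asks how much reward the exact reference-based solution loses over $H$ steps, and answers the question for POMDPs with a static hidden state, affine rewards and linear Gaussian sensors. At every fixed temperature, the worst-case regret is $\Theta(\sqrt H)$, $\Theta(H^{4/5})$ or $\Theta(H)$, according to an explicit geometric criterion. It is sublinear whenever any policy's is, even when the reference itself has nearly linear regret. For Light–Dark problems with a fixed initial density, the regret is either polylogarithmic or $\Theta(H^{3/5})$, and in the second case we determine its dependence on the temperature. These exponents arise because $n$ information-gathering actions cost order $n^2$ in divergence from the reference. Macro-actions of doubling length make this cost linear and improve $H^{4/5}$ to $H^{2/3}$ and $H^{3/5}$ to the optimal $H^{1/3}$.

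## 1 Introduction

A robot acting under partial observability must sometimes take a detour just to look. POMDPs account for the value of such detours, but solving them over long horizons is expensive.

The planner ROP-RAS3 (Liang et al., 2026) reduces this expense in two ways. It penalizes the Kullback–Leibler (KL) divergence from a reference policy, so that actions can be sampled instead of enumerated. It also obtains the reference cheaply, by drawing a state from the belief and calling a fully observable planner. Its convergence analysis concerns the penalized problem, and its authors ask which properties of a reference guarantee good performance.

We study the following question. *How much reward does the exact solution lose over a long horizon when its reference comes from state sampling?*

A fixed reference loses a constant amount per step, since the solution never stops randomizing. A state-sampled reference sharpens with the belief, so one might expect it to cost almost nothing. However, it proposes an action only as often as that action is believed to be optimal. After $n$ looks, the states in which looking is optimal may have belief $e^{-\Theta(n)}$. The next look then costs $\Theta(n)$ in divergence, and $n$ looks cost $\Theta(n^2)$. Balancing this against the loss $H/\sqrt n$ from the remaining uncertainty suggests a regret of $H^{4/5}$.

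We prove that this rate is exact and identify the models in which it occurs (Theorem 1). We then show that a polynomial gap to the optimal policy persists for a single fixed initial belief (Theorem 2). Finally, we show that committing to longer and longer macro-actions closes that gap (Theorem 3). Macro-actions, usually introduced to shorten the search tree, can therefore improve the exponent of the exact solution.

## 2 Background and Related Work

### 2.1 Reference-Based POMDPs

Reference-based POMDPs (Kim et al., 2023; Liang et al., 2026) extend KL-penalized control (Todorov, 2006; Azar et al., 2012) to beliefs. We use the undiscounted version with steps $t=0,\dots,H-1$. Given a reference $\bar\pi$ and a temperature parameter $\eta>0$, set $\mathcal V_H=0$ and

$$
\mathcal Q_t(b,a)=R(b,a)+\mathbb E[\mathcal V_{t+1}(b')\mid b,a],\qquad
\mathcal V_t(b)=\frac1\eta\log\sum_a\bar\pi(a\mid b)e^{\eta\mathcal Q_t(b,a)},
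$$

where $b'$ is the updated belief. The *reference-based solution* is $\pi^\eta_t(a\mid b)\propto\bar\pi(a\mid b)e^{\eta\mathcal Q_t(b,a)}$.

For a policy $\pi$ acting on histories $h_t$, with beliefs $b_t$, define

$$
D(\pi)=\mathbb E^\pi\sum_{t<H}\mathrm{KL}\big(\pi(\cdot\mid h_t)\,\|\,\bar\pi(\cdot\mid b_t)\big).
$$

By the Gibbs variational formula (Liang et al., 2026, Theorem 2) and backward induction, $\pi^\eta$ maximizes expected total reward minus $D(\pi)/\eta$ over all policies.

### 2.2 The Loss Caused by Regularization

General bounds on this loss are proportional to the effective horizon times the range of the regularizer (Geist et al., 2019). For a state-sampled reference that range is unbounded. Kim and Kurniawati (2025) remove the loss asymptotically by repeatedly replacing the reference. Regret bounds for KL-regularized bandits (Ji et al., 2026) use a fixed reference and measure regret in the penalized objective. We keep the state-sampled reference and measure the actual reward.

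### 2.3 Posterior Sampling and Partial Monitoring

Executing a state-sampled reference directly is Thompson sampling. We use two ideas from its analysis: the true state and a posterior sample are exchangeable, and regret can be compared with information gain (Russo and Van Roy, 2014, 2016).

Our models are linear partial monitoring games. Their minimax regret is known to be $0$, $\sqrt H$, $H^{2/3}$ or $H$, up to logarithmic factors (Bartók et al., 2014; Kirschner et al., 2023). Thompson sampling can have linear regret in partial monitoring, and forced exploration repairs it (Lattimore and Szepesvári, 2019). Qu et al. (2025) improve Thompson sampling by a policy-improvement step, without a KL penalty. The baseline $H^{1/3}$ below reflects the classical scaling of Bayesian sequential tests (Chernoff, 1961).

We claim no novelty for the rates of Thompson sampling or of the optimal policy. To our knowledge, the regret of the KL-penalized optimum between them has not been determined before.

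## 3 Regret of Reference-Based POMDPs under State Sampling

The hidden state $s\sim b_0$ is static and lies in a compact convex polytope $\mathcal S\subset\mathbb R^d$ with nonempty interior. There are $K\ge2$ actions. One may think of each as a complete motion plan for one trip through an unknown environment. Rewards and observations are

$$
R(s,a)=r_a^0+\langle r_a,s\rangle\in[0,1],\qquad o=M_as+\xi,
$$

with independent standard Gaussian noise $\xi$. The agent observes only $o$.

The *gap* of an action is $\Delta(s,a)=\max_{k}R(s,k)-R(s,a)$, and its *cell* is $\mathcal S_a=\{s\in\mathcal S:\Delta(s,a)=0\}$. We assume that the functions $R(\cdot,a)$ are distinct and that every cell has nonempty interior. The *regret* of a policy is

$$
\mathrm{Reg}(\pi)=\mathbb E^\pi\sum_{t<H}\Delta(s,a_t).
$$

It contains no KL term. By Section 2.1, every policy $\pi$ satisfies

$$
\mathrm{Reg}(\pi^\eta)+D(\pi^\eta)/\eta\ \le\ \mathrm{Reg}(\pi)+D(\pi)/\eta. \tag{1}
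$$

Let $a^*(s)$ be a measurable choice of optimal action. As in the convergence analysis of Liang et al. (2026), the reference is the pushforward of the belief under a fully observable policy:

$$
\bar\pi(a\mid b)=b\{s:a^*(s)=a\}.
$$

Let $\mathcal B_p$ be the set of initial beliefs with $\bar\pi(a\mid b_0)\ge p$ for all $a$.

**Remark.** Both choices exclude trivial failures. An action with $\bar\pi(a\mid b_0)=0$ can never be used. If the fully observable policy gave positive probability to a suboptimal action at some $s$, then from $b_0=\delta_s$ the solution would take that action at a constant rate.

The classification uses three definitions.

- Two actions are *adjacent* if their cells intersect in dimension $d-1$.
- The model is *observable* if every $r_a-r_{a'}$ lies in the row space of the matrix $M$ obtained by stacking all the $M_k$.
- Actions $a\ne a'$ form a *blind pair* if their cells intersect, in any dimension, and some $s\in\mathcal S_a$ and $u\in\mathcal S_{a'}$ satisfy

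$$
M_as=M_au,\qquad M_{a'}s=M_{a'}u,\qquad \Delta(s,a')+\Delta(u,a)>0.
$$

The first two notions are standard in partial monitoring. The third says that the choice between two touching cells matters, but neither action can settle it.

**Theorem 1** [Classification]. *Fix $\eta>0$ and $0<p\le1/K$. As $H\to\infty$,*

$$
\sup_{b_0\in\mathcal B_p}\mathrm{Reg}(\pi^\eta)=
\begin{cases}
\Theta(\sqrt H)&\text{if there is no blind pair,}\\
\Theta(H^{4/5})&\text{if there is a blind pair and the model is observable,}\\
\Theta(H)&\text{if the model is not observable.}
\end{cases}
$$

*In the second case, $\bar\pi$ has worst-case regret $\Omega(H/\sqrt{\log H})$, while the optimal POMDP policy has regret $O(H^{2/3})$. In the third case, every policy has linear worst-case regret.*

The hard beliefs in Theorem 1 depend on $H$. The next result fixes the belief. Call a model *Light–Dark* if each action is either *dark* ($M_a=0$) or *light* ($M_a$ is injective), and at least one is light.

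**Theorem 2** [Fixed Initial Belief]. *Consider a Light–Dark model, and let $b_0$ have a density bounded above and away from zero on $\mathcal S$.*

*(a) If two dark actions are adjacent, then uniformly over $\eta\ge H^{-1/2}$,*

$$
\mathrm{Reg}(\pi^\eta)=\Theta\big(H^{1/3}+H^{3/5}\eta^{-2/5}\big).
$$

*Moreover, for some $c>0$ and all large $H$, every policy satisfies*

$$
\mathrm{Reg}(\pi)\ \ge\ c\max\Big\{H^{1/3},\ \frac{H}{D(\pi)^{2/3}+\log H}\Big\}. \tag{2}
$$

*(b) Otherwise, $\mathrm{Reg}(\pi^\eta)=O(\log^3H)$ for every fixed $\eta$.*

In case (a), the solution attains the optimal order exactly when $\eta=\Omega(H^{2/3})$.

The proofs are in the Appendix. The main step is a pair of matching bounds on the divergence needed to gather information (Lemmas 1 and 2). The lower bound holds for all policies. In particular, it covers a planner that spreads out its looks and waits for the reference to propose them.

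## 4 Algorithm

### 4.1 Probing, Then Following the Reference

By (1), any explicit policy bounds both the regret and the divergence of $\pi^\eta$. Extend the rewards affinely to $\mathbb R^d$, and let $g(u)$ be the difference between the largest and second largest reward at $u$.

**Algorithm 1** (parameter $n=2^m$; execution ends at time $H$).

1. For phases $j=0,1,\dots,m$:
   - Take each action $2^j$ times in a row, in a fixed order.
   - Stack this phase's mean observations into $\bar o_j$. Set $\hat s_j=M^+\bar o_j$, where $M^+$ is the pseudoinverse.
   - Leave the loop if $g(\hat s_j)\ge(m-j)2^{-j/2}$.
2. Follow $\bar\pi$ for the remaining time.

Step 2 follows the reference because doing so costs no divergence. Committing to the estimated best action could cost a constant per step.

### 4.2 Doubling Macro-Actions

Repeating every action a fixed number of times gives another model of the same kind, so it changes no exponent. Growing lengths do change the exponents.

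Divide time into $K$ blocks of length $1$, then $K$ of length $2$, then $K$ of length $4$, and so on, truncated at $H$. At the start of a block, the agent chooses one action to repeat throughout it. Apply the backup of Section 2.1 to blocks, with rewards summed over the block and the same $\bar\pi$. The KL penalty is thus charged once per macro-action. Call the solution $\pi^\eta_{\rm mac}$. It satisfies (1) against all block policies.

**Theorem 3** [Doubling Macro-Actions]. *In an observable model with fixed $\eta$,*

$$
\sup_{b_0\in\mathcal B_p}\mathrm{Reg}(\pi^\eta_{\rm mac})=O(H^{2/3}).
$$

*If $b_0\in\mathcal B_p$ has a bounded density, then $\mathrm{Reg}(\pi^\eta_{\rm mac})=O(H^{1/3})$.*

In the setting of Theorem 2(a), this matches the optimal POMDP policy up to a constant factor, without tuning $\eta$ to the horizon.

## 5 Examples

**A corridor.** Let $b_0$ be uniform on $[-1,2]$. Take three actions with rewards $(3-s)/6$, $(3+s)/6$ and $(2+2s)/6$. Their cells are $[-1,0]$, $[0,1]$ and $[1,2]$. Only the third action is light. Theorems 2 and 3 give the following rates.

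| Policy | Regret |
|---|---|
| Reference without planning | $\Omega(H/\log H)$ |
| Reference-based solution, fixed $\eta$ | $\Theta(H^{3/5})$ |
| The same, with doubling macro-actions | $\Theta(H^{1/3})$ |
| Optimal POMDP policy | $\Theta(H^{1/3})$ |

**Four quadrants.** Let $\mathcal S=[-1,1]^2$, with actions $\sigma\in\{\pm1\}^2$ and rewards $\frac12+\frac14\langle\sigma,s\rangle$. The actions $\pm(1,1)$ are dark, and the other two have $M_\sigma=I$. The dark cells meet only at the origin, but they form a blind pair. Hence $\pi^\eta$ has worst-case regret $\Theta(H^{4/5})$.

A simple policy achieves $O(\sqrt{H\log H})$ here. Until confidence intervals determine both signs of $s$, it takes a light action that agrees with any sign already determined. With high probability, each undetermined coordinate at time $t$ is $O(\sqrt{\log H/t})$, which gives the bound. So the classes of Theorem 1 differ from the classical ones in membership as well as in rate.

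## 6 Summary

In the models studied here, the reference-based solution with a state-sampled reference has sublinear worst-case regret whenever that is possible, at every temperature. Its rate can nevertheless be polynomially worse than optimal, because repeated looks have a quadratic price. Doubling macro-actions reduce that price to linear.

The results concern exact solutions, so the error of a finite search tree is a separate matter. The $H^{4/5}$ upper bound extends to a moving robot under the conditions of Appendix A.6. Evolving hidden states remain open, as do references that are nonlinear in the belief, such as the entropy-based sampler in the experiments of Liang et al. (2026).

## A Appendix

### A.1 Notation and Standard Facts

Throughout, $H$ is large. The positive constants $c$ and $C$ may change between lines. They depend only on the model, on $p$, on any density bounds, and on $\eta$ where it is fixed.

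Write $P_s$ for the law of the history in state $s$, and $\mathrm{Reg}_s$ for the regret in that state. Let $f_s$ be the density of $h_t$ under $P_s$, and let $f=\int f_s\,b_0(ds)$. The noise for the $i$th use of each action is drawn in advance.

Let $\tilde s_t\sim b_t$ be a fresh sample, so that the reference plays $a^*(\tilde s_t)$. Given $h_t$, the states $s$ and $\tilde s_t$ are independent with the same law. For $s\in\mathcal S_a$ and $u\in\mathcal S_{a'}$,

$$
\Delta(s,a')+\Delta(u,a)=\langle r_a-r_{a'},s-u\rangle. \tag{3}
$$

We use three geometric facts.

**(G1)** Only $a$ is optimal in the interior of $\mathcal S_a$, because the rewards are distinct affine functions. If $a$ and $a'$ are adjacent, their cells fill a neighborhood of any relative interior point of their common facet. Hence some closed ball $B\subset\mathcal S_a\cup\mathcal S_{a'}$, centered on that facet, meets no other cell.

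**(G2)** The cells meeting a convex, relatively open subset of $\mathcal S$ are connected under adjacency. Indeed, a generic segment in that set between the interiors of two cells avoids all intersections of dimension at most $d-2$.

**(G3)** (Hoffman, 1952.) If $Z=\{z:Az\le y\}$ is nonempty, there is $L$ such that $\mathrm{dist}(z,Z)\le L\|(Az-y)_+\|$ for all $z$.

### A.2 The Price of Looking

Taking $a$ with probability one costs $\log(1/\bar\pi(a\mid b_t))$ in divergence.

**Lemma 1** [Upper bound]. *Let $b_0\in\mathcal B_p$ and $X_t=\max_a1/\bar\pi(a\mid b_t)$. For every policy and every event $E$,*

$$
\mathbb E[\mathbf 1_E\log X_t]\le C(1+t)P(E)+e^{-t}.
$$

*Proof.* Let $\kappa=\max_{k,s,u}\|M_k(s-u)\|^2$. Integrating out the Gaussian observations in reverse order gives $\int f_s^2/f_u\le e^{\kappa t}$.

Bayes' rule gives $\bar\pi(a\mid b_t)=f^{-1}\int_{\{a^*=a\}}f_u\,b_0(du)$. By Cauchy–Schwarz,

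$$
p^2\le\int_{\{a^*=a\}}f_u\,b_0(du)\int f_u^{-1}\,b_0(du).
$$

Hence $X_t\le p^{-2}f\int f_u^{-1}\,b_0(du)$. Since $f^2\le\int f_s^2\,b_0(ds)$, we get $\mathbb EX_t\le p^{-2}e^{\kappa t}$. Now use $\log X_t\le y+X_te^{-y}$ with $y=(\kappa+1)t+2\log(1/p)$. ∎

**Lemma 2** [Lower bound]. *Fix an action $k$, a measurable set $U\subseteq\mathcal S$ and $\lambda>0$. Suppose that $\|M_k(u-s)\|\ge\lambda$ for all $s\in U$ and all $u$ in the support of $b_0$ with $a^*(u)=k$. Let $N_k$ count the uses of $k$. There is $C$, depending only on $\lambda$ and the observation dimension, such that every policy satisfies*

$$
P^\pi(s\in U,\ N_k\ge2n)\le C\,\frac{1+D(\pi)}{n^2}\qquad\text{for all integers }n\ge C\log H.
$$

*Proof.* Let $\bar o$ be the mean of the first $n$ observations from $k$, and put

$$
G=\{u:\|M_ku-\bar o\|\ge\lambda/2\}.
$$

Gaussian tails give $\mu>0$ such that $P(s\in G)\le e^{-4\mu n}$ for all large $n$. Choose $C$ so that also $\mu n\ge\log H$.

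Let $T_t$ be the event that $k$ has been used at least $n$ times before time $t$. On $T_t$, the history $h_t$ determines $G$. Therefore $\mathbb E[\mathbf 1_{T_t}b_t(G)]\le e^{-4\mu n}$. By Markov's inequality and a union bound, the following holds outside an event of probability $(H+1)e^{-2\mu n}\le2e^{-\mu n}$:

$$
s\notin G,\qquad\text{and}\qquad b_t(G)\le e^{-2\mu n}\ \text{ whenever }T_t\text{ holds}.
$$

If $s\in U\setminus G$, every supported state with optimal action $k$ lies in $G$, so $\bar\pi(k\mid b_t)\le b_t(G)$. Apart from the exceptional event, $\{s\in U,N_k\ge2n\}$ therefore implies

$$
E=\{\text{at least }n\text{ times }t\text{ have }a_t=k\text{ and }\bar\pi(k\mid b_t)\le e^{-2\mu n}\}.
$$

A union bound over the choice of $n$ times gives

$$
P^{\bar\pi}(E)\le H^ne^{-2\mu n^2}\le e^{-\mu n^2}.
$$

The belief is the same function of the history under every policy, so the chain rule gives $D(\pi)=\mathrm{KL}(P^\pi\|P^{\bar\pi})$. Data processing then yields

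$$
P^\pi(E)\le\frac{D(\pi)+\log2}{\log(1/P^{\bar\pi}(E))}\le\frac{D(\pi)+\log2}{\mu n^2}.
$$

Adding $2e^{-\mu n}$ proves the claim. ∎

### A.3 Analysis of Algorithm 1 and Proof of Theorem 3

**Lemma 3** [Probing]. *Let the model be observable and $b_0\in\mathcal B_p$. Take $\alpha=0$, or take $\alpha=1$ if $b_0$ has a bounded density. Then Algorithm 1 satisfies*

$$
\mathrm{Reg}\le C\big(n^{1-\alpha/2}+Hn^{-(1+\alpha)/2}\big),\qquad D\le Cn^{q-\alpha/2},
$$

*where $q=2$ for single actions and $q=1$ for doubling macro-actions.*

*Proof.* In both cases $b_0(g\le x)\le Cx^\alpha$ for all $x>0$. For $\alpha=1$, this holds because $\{g\le x\}$ lies in finitely many slabs of width $O(x)$. Put

$$
w_j=(m-j)2^{-j/2},\qquad e_j(u)=\max_{a,a'}|\langle r_a-r_{a'},u-\hat s_j\rangle|.
$$

By observability, $e_j:=e_j(s)$ depends only on the noise. It is independent of $s$, and $P(e_j>x2^{-j/2})\le Ce^{-cx^2}$. Also $|g(u)-g(\hat s_j)|\le e_j(u)$.

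*The loop.* Continuing after phase $j$ requires $g(s)\le w_j+e_j$. Consequently, phase $j$ is run with probability at most $C(m-j+1)2^{-\alpha j/2}$.

This phase lasts $K2^j$ steps and ends by time $K2^{j+1}$. It contains $K2^{(q-1)j}$ decisions. Lemma 1 gives

$$
D\le C+C\sum_{j\le m}(m-j+1)2^{(q-\alpha/2)j}\le Cn^{q-\alpha/2}.
$$

The same sum with $1$ in place of $q$ bounds the regret of the loop.

*Following the reference.* Let $\tau$ be the last phase, and set

$$
\psi(u)=e_\tau(u)\,\mathbf 1\{e_\tau(u)\ge g(\hat s_\tau)\}.
$$

If $e_\tau(u)<g(\hat s_\tau)$, then $u$ and $\hat s_\tau$ have the same unique best action. So if $a^*(s)\ne a^*(\tilde s_t)$, the larger of $e_\tau(s)$ and $e_\tau(\tilde s_t)$ is at least $g(\hat s_\tau)$. By (3), the gap is at most the sum of these two errors. Hence

$$
\Delta(s,a^*(\tilde s_t))\le2\psi(s)+2\psi(\tilde s_t).
$$

By exchangeability, each step after the loop contributes at most $4\mathbb E\psi(s)$. For a macro-action, apply this with $t$ at the start of its block.

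If $\tau=j$ and $\psi(s)>0$, then $e_j\ge w_j$ and $g(s)\le2e_j$. Independence now gives

$$
\mathbb E\psi(s)\le C\sum_{j\le m}\mathbb E\big[e_j^{1+\alpha}\mathbf 1\{e_j\ge w_j\}\big]
\le C\sum_{j\le m}2^{-j(1+\alpha)/2}e^{-c(m-j)^2}\le Cn^{-(1+\alpha)/2}.
$$

This proves the lemma. ∎

*Proof of Theorem 3.* Algorithm 1 respects the block schedule when Step 2 samples once per block. Apply (1) and Lemma 3 with $q=1$ and $n\asymp H^{2/3}$. ∎

### A.4 Proof of Theorem 1

We first record a standard testing bound.

**Lemma 4** [Two states]. *For a set $\mathcal L$ of actions, let $E_n$ be the event that some $k\in\mathcal L$ is used at least $2n$ times. For every policy,*

$$
\mathrm{TV}(P_s,P_u)\le P_s(E_n)+C\sqrt n\,\|s-u\|+\sqrt H\max_{k\notin\mathcal L}\|M_k(s-u)\|.
$$

*If $\Delta(s,k)+\Delta(u,k)\ge\gamma$ for all $k$, then $\mathrm{Reg}_s+\mathrm{Reg}_u\ge\gamma H(1-\mathrm{TV}(P_s,P_u))$.*

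*Proof.* Stop the history when $E_n$ first occurs. The stopped laws have divergence $\frac12\mathbb E_s\sum_t\|M_{a_t}(s-u)\|^2$, and at most $2nK$ terms of the sum come from $\mathcal L$. Apply Pinsker's inequality and add the probability of stopping. For the second claim, integrate the sum of gaps against the measure $\min(P_s,P_u)$. ∎

**The bounds $\Omega(\sqrt H)$ and $\Omega(H)$.** Take adjacent $a,a'$ and let $x$ be the center of the ball in (G1). Let $v$ satisfy $\langle r_a-r_{a'},v\rangle\ne0$. For small $\epsilon$, let $b_0$ be uniform on $x\pm\epsilon v$ and one interior point of every other cell. Then $b_0\in\mathcal B_p$, and every action's gaps at $x\pm\epsilon v$ sum to at least $c\epsilon$. With $\epsilon=c/\sqrt H$ and $\mathcal L=\emptyset$, Lemma 4 gives regret $\Omega(\sqrt H)$ for every policy.

If the model is not observable, some $v\in\ker M$ makes $\langle r_k,v\rangle$ nonconstant in $k$. By (G2), it differs across an adjacent pair. That pair is blind, so the three cases of the theorem are disjoint. The states $x\pm\epsilon v$ now have identical history laws, and a constant $\epsilon$ gives regret $\Omega(H)$ for every policy.

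**No blind pair: upper bound.** The model is observable by the preceding paragraph. Consider distinct actions with intersecting cells. The polytope

$$
\{(s,u)\in\mathcal S_a\times\mathcal S_{a'}:M_a(s-u)=M_{a'}(s-u)=0\}
$$

is nonempty, and (3) vanishes on it. By (G3), all $s\in\mathcal S_a$ and $u\in\mathcal S_{a'}$ satisfy

$$
\langle r_a-r_{a'},s-u\rangle\le C\big(\|M_a(s-u)\|+\|M_{a'}(s-u)\|\big). \tag{4}
$$

Run only one phase $j$ of Algorithm 1, with $2^j$ of order $\log H$, and then follow $\bar\pi$. By Lemma 1, this policy has $D=O(\log^2H)$.

At a later time $t$, let $\rho_a=\bar\pi(a\mid b_t)$. Let $z$ be the mean of $b_t$, and let $z_a\in\mathcal S_a$ be its mean conditional on $a^*(s)=a$. By (3), the conditional regret of this step is

$$
\tfrac12\sum_{a,a'}\rho_a\rho_{a'}\langle r_a-r_{a'},z_a-z_{a'}\rangle.
$$

If the cells of $a^*(s)$ and $a^*(\tilde s_t)$ are disjoint, compactness and (3) give $e_j(s)+e_j(\tilde s_t)\ge c$. This has probability at most $1/H$ when $2^j/\log H$ is large enough. Disjoint pairs therefore contribute $O(1)$ in total.

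For the other pairs, put $W_t=\sum_{a,a'}\rho_a\rho_{a'}\|M_a(z_{a'}-z)\|^2$. By (4), the triangle inequality and Cauchy–Schwarz, they contribute at most

$$
C\sum_a\rho_a\|M_a(z_a-z)\|+C\sum_{a,a'}\rho_a\rho_{a'}\|M_a(z_{a'}-z)\|\le C(\sqrt K+1)\sqrt{W_t}.
$$

We finish as in Russo and Van Roy (2016). Given $h_t$, the information that $(a_t,o_t)$ carries about $a^*(s)$ is

$$
I_t=\sum_{a,a'}\rho_a\rho_{a'}\,\mathrm{KL}\big(P(o\mid h_t,a,a^*=a')\,\|\,P(o\mid h_t,a)\big).
$$

Each predictive law is sub-Gaussian with a uniform constant. The Donsker–Varadhan inequality therefore bounds each divergence below by $c$ times the squared difference of means, so $I_t\ge cW_t$. Since $\sum_t\mathbb EI_t\le\log K$, we get $\sum_t\mathbb E\sqrt{W_t}\le C\sqrt H$. Now apply (1).

**Observable with a blind pair: upper bound.** Apply Lemma 3 with $\alpha=0$, $q=2$ and $n\asymp H^{2/5}$. By (1), uniformly over $\mathcal B_p$,

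$$
\mathrm{Reg}(\pi^\eta)\le CH^{4/5},\qquad D(\pi^\eta)\le CH^{4/5}. \tag{5}
$$

Taking $n\asymp H^{2/3}$ instead shows that the optimal policy has regret $O(H^{2/3})$.

**Observable with a blind pair: lower bound.** Let $s^0\in\mathcal S_a$ and $u^0\in\mathcal S_{a'}$ witness the blind pair. Exchanging roles if necessary, assume $\Delta(s^0,a')>0$. Fix $x\in\mathcal S_a\cap\mathcal S_{a'}$ and put

$$
\mathcal L=\{k\notin\{a,a'\}:M_k\ne0\}.
$$

For each $k\notin\{a,a'\}$, fix an interior point $u_k$ of $\mathcal S_k$. When $k\in\mathcal L$, choose it with $M_ku_k\ne M_kx$.

Given a budget $0\le\Gamma=O(H^{4/5})$, set

$$
n=\lceil C_1(\sqrt\Gamma+\log H)\rceil,\qquad\delta=c_1/\sqrt n.
$$

Choose $s_+$ in the interior of $\mathcal S_a$ within $\delta/H$ of $x+\delta(s^0-x)$. Choose $s_-$ in the interior of $\mathcal S_{a'}$ within $\delta/H$ of $x+\delta(u^0-x)$. Then

$$
\Delta(s_+,a')\ge c\delta,\qquad\|s_+-s_-\|\le C\delta,\qquad\max_{k\notin\mathcal L}\|M_k(s_+-s_-)\|\le C\delta/H.
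$$

Let $b_0\in\mathcal B_p$ be uniform on $s_+$, $s_-$ and the $u_k$. Consider any policy with $D(\pi)\le\Gamma$.

For each $k\in\mathcal L$, Lemma 2 applies with $U=\{s_+\}$ and a $\lambda$ independent of $H$. Thus $P_{s_+}(E_n)\le K^2C(1+\Gamma)/n^2\le1/4$ when $C_1$ is large. When $c_1$ is small, Lemma 4 gives $\mathrm{TV}(P_{s_+},P_{s_-})\le1/2$. By Cauchy–Schwarz, at every time,

$$
\mathbb E[b_t(s_+)b_t(s_-)]=\frac1{K^2}\int\frac{f_{s_+}f_{s_-}}f\ge\frac1{K^2}\Big(\int\sqrt{f_{s_+}f_{s_-}}\Big)^2\ge\frac1{4K^2}.
$$

Here $b_t(s_-)=\bar\pi(a'\mid b_t)$. Pinsker's inequality and Cauchy–Schwarz therefore give

$$
\sum_tP(s=s_+,a_t=a')=\sum_t\mathbb E[b_t(s_+)\pi(a'\mid h_t)]\ge\frac H{4K^2}-\sqrt{H\Gamma/2}\ge cH.
$$

Consequently,

$$
\mathrm{Reg}(\pi)\ge c\delta H\ge\frac{cH}{(\sqrt\Gamma+\log H)^{1/2}}.
$$

The bound (5) is uniform in $b_0$, so this applies to $\pi^\eta$ with $\Gamma=CH^{4/5}$ and gives $\Omega(H^{4/5})$. Taking $\Gamma=0$ gives the claim for $\bar\pi$. ∎

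### A.5 Proof of Theorem 2

The model is observable, and $b_0\in\mathcal B_p$ for some $p>0$.

**Part (a).** Apply (1) and Lemma 3 with $\alpha=1$, $q=2$ and $n\asymp\min\{H^{2/3},(\eta H)^{2/5}\}$. With constants independent of $\eta$,

$$
\mathrm{Reg}(\pi^\eta)+D(\pi^\eta)/\eta\le C\big(\sqrt n+H/n+n^{3/2}/\eta\big)\le C\big(H^{1/3}+H^{3/5}\eta^{-2/5}\big). \tag{6}
$$

We next prove (2). Let $a,a'$ be adjacent dark actions. Let $B$ be the ball in (G1), with center $x$ and radius $\rho$, and let $v$ be the unit vector along $r_a-r_{a'}$. Take $\mathcal L$ to be the set of light actions.

For an integer $n\ge1$, put $\delta=c_1/\sqrt n$ with $c_1$ small, and define

$$
U_\delta=\{s:\|s-x\|\le\rho/2,\ \ \delta\le\langle v,s-x\rangle\le2\delta\}.
$$

The sets $U_\delta$ and $U_\delta-3\delta v$ are disjoint subsets of $B$, each of volume at least $c\delta$. For $s\in U_\delta$, every action's gaps at $s$ and $s-3\delta v$ sum to at least $c\delta$. Integrating Lemma 4 and using the density bounds gives

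$$
\mathrm{Reg}(\pi)\ge c\delta H\int_{U_\delta}\Big(\frac12-P_s(E_n)\Big)\,ds.
$$

So there is $c_2>0$ such that

$$
P(s\in B,E_n)\le c_2/\sqrt n\quad\Longrightarrow\quad\mathrm{Reg}(\pi)\ge cH/n. \tag{7}
$$

We verify the hypothesis of (7) in two ways.

First, light cells are at positive distance from $B$, and light sensors are injective. Hence Lemma 2 applies with $U=B$ and gives $P(s\in B,E_n)\le C(1+D(\pi))/n^2$. Taking $n=\lceil C(D(\pi)^{2/3}+\log H)\rceil$ proves the second bound in (2).

Second, light actions have gaps bounded away from zero on $B$, so $P(s\in B,E_n)\le C\,\mathrm{Reg}(\pi)/n$. Taking $n=\lceil C(1+\mathrm{Reg}(\pi))^2\rceil$ proves the first bound in (2).

For $\eta\ge H^{2/3}$, the first bound matches (6). For $H^{-1/2}\le\eta\le H^{2/3}$, inequality (6) gives $D(\pi^\eta)\le C(\eta H)^{3/5}$. The second bound then gives $\mathrm{Reg}(\pi^\eta)\ge cH(\eta H)^{-2/5}$, which again matches (6).

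**Part (b).** Let $F$ be the union of the pairwise intersections of dark cells, with $\mathrm{dist}(\cdot,\emptyset)=\infty$. It has dimension at most $d-2$, so $b_0(\mathrm{dist}(s,F)\le x)\le Cx^2$. Applying (G2) to a small neighborhood shows that every point of $F$ lies in a light cell.

In this part, $\hat s_j$ denotes the least-squares estimate from the first $j$ light observations. If these come from actions $k_1,\dots,k_j$, then

$$
\hat s_j-s=\Lambda_j^{-1}\sum_{i\le j}M_{k_i}^\top\xi_i,\qquad cjI\preceq\Lambda_j:=\sum_{i\le j}M_{k_i}^\top M_{k_i}\preceq CjI.
$$

Put $w_j=C_0\sqrt{\log H/j}$. Call $u$ *consistent* at time $t$ if $\|\hat s_j-u\|\le w_j$ for all estimates formed so far. The sum above is a martingale with conditionally Gaussian increments. For large $C_0$, a tail bound and a union bound show that $s$ is consistent with probability at least $1-1/H$. The same holds for $\tilde s_t$.

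Use the following comparison policy.

1. Take a light action $t_0=O(\log H)$ times, where $2w_{t_0}$ is less than the distance between any two disjoint cells.
2. While $\mathrm{dist}(\hat s_t,F)\le C_1w_t$, take the light action with the largest reference probability.
3. From the first time $\tau\ge t_0$ at which this condition fails, follow $\bar\pi$.

Stage 1 costs $O(\log^2H)$ in regret and divergence, by Lemma 1.

In Stage 2, some light cell has a point within $C_1w_t$ of $\hat s_t$. That cell has volume at least $ct^{-d/2}$ within distance $t^{-1/2}$ of this point. The posterior density is proportional to

$$
b_0(u)\exp\big(-\tfrac12(u-\hat s_t)^\top\Lambda_t(u-\hat s_t)\big),
$$

and the normalizing integral is at most one. So the cell has belief at least $H^{-C}$, and each step costs $O(\log H)$ in divergence. The expected length of the stage is at most $\sum_{t=1}^H(1/H+Cw_t^2)=O(\log^2H)$. Its total cost is $O(\log^3H)$.

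In Stage 3, suppose that $s$ and $\tilde s_t$ are consistent and have distinct optimal actions $a$ and $a'$. Then $\|s-\tilde s_t\|\le2w_\tau$, so the two cells intersect. If both were dark, (G3) and (3) would give

$$
\mathrm{dist}(\hat s_\tau,F)\le w_\tau+C\Delta(s,a')\le Cw_\tau.
$$

For large $C_1$, this contradicts the definition of $\tau$. So one of the two actions is light.

Let $Y_t=\Delta(s,a^*(\tilde s_t))+\Delta(\tilde s_t,a^*(s))$ when $t\ge\tau$ and both states are consistent, and let $Y_t=0$ otherwise. Exchangeability gives $\mathbb EY_t\le2\mathbb E[Y_t\mathbf 1\{a_t\text{ is light}\}]$.

If $j$ light observations precede time $t$, then $Y_t\le Cw_j\mathbf 1\{g(s)\le Cw_j\}$. At most one light action is taken for each value of $j$. Therefore

$$
\sum_t\mathbb EY_t\le C\sum_{j\le H}w_j\,b_0(g\le Cw_j)\le C\sum_{j\le H}w_j^2=O(\log^2H).
$$

Inconsistent states add at most $2$ to the regret. Inequality (1) completes the proof. ∎

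### A.6 A Moving Robot

The $H^{4/5}$ upper bound needs neither linearity nor a stationary robot. Let the state be $(x_t,s)$, where $x_t$ is observed and controlled and $s$ is static. Let $\Delta_t(x,s,a)$ be the optimal value minus the optimal action value in the fully observed problem, so that regret is $\mathbb E\sum_t\Delta_t(x_t,s,a_t)$. Let $\bar\pi$ be the pushforward of the belief under an optimal fully observable policy. Assume the following, with constants independent of $H$.

1. The gaps $\Delta_t$ are bounded.
2. At every $(t,x)$, each action is chosen by the fully observable policy on a set of $b_0$-mass at least $p$.
3. The one-step densities of everything observed satisfy $\int f_s^2/f_u\le e^\kappa$.
4. For each $n$, some $n$-step policy estimates the function $(t,x,a)\mapsto\Delta_t(x,s,a)$ with expected uniform error at most $C/\sqrt n$.

Run the policy in condition 4 and then follow $\bar\pi$. The proof of Lemma 1 applies unchanged, so $D\le Cn^2$. Each later action has zero gap at $\tilde s_t$. Its gap at $s$ is thus at most the sum of the uniform errors at $s$ and $\tilde s_t$, which has expectation at most $2C/\sqrt n$ by exchangeability. Taking $n\asymp H^{2/5}$ in (1) gives $\mathrm{Reg}(\pi^\eta)=O(H^{4/5})$ for every fixed $\eta$.
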